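# How Many Labels Does a Local Machine Need? Semi-Supervised Distributed Learning under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** With bounded outputs, unlabeled data allow distributed minimum error entropy learning to use arbitrarily many machines. We ask whether this remains true for heavy-tailed noise. Suppose that $N$ labels are split into groups of $n$ and that the noise is independent of the input, unknown, and of tail index $p<2$. For Sobolev classes with regularity $r$ and capacity $\beta$, we show that the best rate of any averaging method is $N^{-\min\{r/(2r+\beta),\,np/(2+np)\}}$, however many unlabeled data are available. This holds for all $p$ if $r/\beta\le(1+\sqrt5)/2$ and for $p\le\beta/r$ in general, up to a logarithm where the two exponents meet. When nothing is assumed about tail decay, order $\log N$ labels per machine are necessary and sufficient for the minimax rate. The upper bounds are attained by pairwise kernel gradient descent on jointly transformed labels.

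**Keywords:** minimum error entropy; distributed method; semi-supervised learning; heavy-tailed noise; gradient descent; minimax rate

## 1. Introduction

The minimum error entropy (MEE) principle [1] fits a function by making its residuals as concentrated as possible, and its main attraction is robustness. Consider the model

$$y=g_\rho(x)+\varepsilon,\qquad \varepsilon\text{ independent of }x. \tag{1}$$

MEE compares residuals in pairs, so its natural target is $f_\rho(x,x')=g_\rho(x)-g_\rho(x')$. This target is identifiable even when the noise has no mean and no center of symmetry.

Wang and Hu [2] combined MEE with the divide-and-conquer strategy and unlabeled data. Each of $m$ machines receives $n$ labeled examples and $s$ unlabeled inputs. It gives the unlabeled inputs the label zero, rescales the true labels, and runs kernel gradient descent on the MEE loss. The outputs are then averaged. Once $s$ and the window width are large enough, the average attains the minimax rate for $N=mn$ labels, with no lower limit on $n$. Their theorem, however, assumes bounded outputs. This raises a question:

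*When the noise is heavy-tailed, can unlabeled data still replace the labels on a local machine? If not, how many labels must each machine hold?*

Zero padding goes back to [3,4]. The distributed results for least squares [4,5], MEE [6,7] and other robust losses [8] are proved for bounded or exponentially light-tailed outputs. Heavy tails have been treated for pooled data. Kernel ridge regression is optimal under three moments [9], and MEE has been analyzed under weak moment conditions [10]. The Cauchy loss is almost optimal for symmetric unimodal noise with a logarithmic moment [11], and local medians give robust wavelet estimators [12]. It is also known that averaging cannot remove the bias of local empirical minimizers [13]. None of these results determines what averaging can achieve with a few heavy-tailed labels per machine.

We make three contributions. First, we prove a lower bound for every averaging method, including that of [2] with any window. Second, we construct an algorithm that matches it in the range stated in the abstract. There, $n$ labels of tail index $p$ act like one label of tail index $np$, and the threshold for the minimax rate is

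$$np=\frac{2r}{r+\beta}. \tag{2}$$

For every smoothness and every $p>0$, a bounded number of labels per machine suffices. Third, without any tail decay, the largest admissible number of machines has order exactly $N/\log N$.

Table 1 collects the main symbols.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $m,\ n,\ N=mn$ | numbers of machines, labels per machine, and labels in total |
| $\Delta v$ | the function $(x,x')\mapsto v(x)-v(x')$, so that $f_\rho=\Delta g_\rho$ |
| $K,\ \mathcal H_K,\ L_K$ | a Mercer kernel on $\mathcal X^2$, its reproducing kernel Hilbert space, and its integral operator |
| $L^2$ | the square integrable functions for $\rho_{\mathcal X}\times\rho_{\mathcal X}$ |
| $r,\ \beta$ | regularity and capacity exponents |
| $p,\ \sigma$ | tail index and scale of the noise |
| $\mathcal E(f)$ | the error $(\mathbb E\Vert f-f_\rho\Vert_{L^2}^2)^{1/2}$ |

## 2. Algorithms and Main Results

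All inputs are drawn independently from a law $\rho_{\mathcal X}$ on a compact metric space $\mathcal X$. We assume Equation (1) with $|g_\rho|\le M$, and that $K(v,v)\le1$ on $\mathcal X^2$ and $N\ge2$. The noise law is an unknown member of

$$\mathcal P_p=\Big\{\nu:\ \nu(|\varepsilon|>\sigma t)\le \tfrac1{10}t^{-p}\ \text{ for all }t\ge1\Big\},\qquad 0\le p<2. \tag{3}$$

For a suitable $\sigma$, Cauchy noise belongs to $\mathcal P_1$, and any given law belongs to $\mathcal P_0$. Neither symmetry nor a density is required.

Write $\|f\|_r=\inf\{\|\phi\|_{L^2}:f=L_K^r\phi\}$ and $\|f\|_0=\|f\|_{L^2}$. Throughout, we assume the regularity and capacity conditions of [2]:

$$\|f_\rho\|_r\le R,\qquad \mathcal N(\lambda):=\mathrm{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-\beta}, \tag{4}$$

with $r>0$ and $0<\beta\le1$. For the exact rates we also need regularity to be preserved by smooth changes of the output. Put $|F|_J=\max_{1\le j\le J}\sup_{|t|\le M}|F^{(j)}(t)|$. The condition is that, for some integer $J\ge1$,

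$$\|\Delta(F\circ g_\rho)\|_r\le R\,|F|_J\qquad\text{for all }F\in C^\infty(\mathbb R). \tag{5}$$

**Remark 1.** *Sobolev classes satisfy these conditions. Take the uniform law on the $d$-dimensional torus and a translation-invariant kernel $K_1$ with Fourier coefficients of order $(1+|k|)^{-2\alpha}$, where $\alpha>d/2$. As in [2], let*

$$K((x,u),(x',u'))=K_1(x,x')+K_1(u,u')-K_1(x,u')-K_1(u,x').$$

*Then $L_K\Delta v=2\Delta L_{K_1}v$ for $v$ of mean zero. Hence $\beta=d/(2\alpha)$, and $\|\Delta v\|_r$ is equivalent to the Sobolev seminorm of order $\varsigma=2\alpha r$. Thus $r/\beta=\varsigma/d$. Equation (5) follows from the Moser estimate ([14], Section 3.1): for $\varsigma>0$ there are $C$ and $J$ such that $\|F(g)-F(0)\|_{H^\varsigma}\le C|F|_J\|g\|_{H^\varsigma}$ whenever $|g|\le M$. On the functions of a Sobolev ball that are bounded by $M$, the minimax rate under Gaussian noise is $N^{-r/(2r+\beta)}$ [15].*

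A *label rule* replaces the labels $y_1,\dots,y_n$ of one machine by bounded variables $\tilde y_1,\dots,\tilde y_n$. Each $\tilde y_i$ may depend on all $n$ labels and on independent randomness. Pair each labeled input $x_i$ with an unlabeled input $x_i'$ carrying the label zero, and set

$$b=\frac1n\sum_{i=1}^n\tilde y_i\,\xi_i,\qquad \xi_i=K_{(x_i,x_i')}-K_{(x_i',x_i)}. \tag{6}$$

The machine applies $T$ rules to the same data and obtains $b_1,\dots,b_T$. From further unlabeled inputs it forms $T$ independent batches, each consisting of $B=\lceil2(1+nT^{-\beta})\log(eT)\rceil$ independent pairs. Let $L_tf$ be the average of $f(v)K_v$ over the pairs $v$ of batch $t$. The local iteration is

$$f_1=0,\qquad f_{t+1}=f_t-L_tf_t+b_{T+1-t},\qquad 1\le t\le T. \tag{7}$$

The global output $\bar f$ is the average of the $m$ local functions $f_{T+1}$. Robustness here comes from the label rules, whereas in [2] the window acts on the residuals. The rules are given explicitly in Equations (A2) and (B1), and they do not use the noise law.

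We compare $\bar f$ with all *averaging estimators*

$$\frac1m\sum_{l=1}^m\Phi_l(D_l,W). \tag{8}$$

Here $D_l$ is the labeled sample of machine $l$, and $W$ contains any amount of unlabeled data and independent randomness. The measurable $L^2$-valued maps $\Phi_l$ are arbitrary and may depend on $N$ and $\rho_{\mathcal X}$.

**Theorem 1 (Main Result).** *Fix $n\ge1$ and $0<p<2$, and assume Equation (5). Let*

$$a=\max\Big\{\frac{2-np}{np},\ \frac{2-p}{np+n-1}\Big\},\qquad \kappa=\min\Big\{\frac r{2r+\beta},\ \frac1{2+a}\Big\}. \tag{9}$$

*With $T=\lceil N^{\kappa/r}\rceil$, there are label rules such that, for every noise law in $\mathcal P_p$,*

$$\mathcal E(\bar f)\le CN^{-\kappa}\quad\text{if }a\ne\beta/r,\qquad \mathcal E(\bar f)\le CN^{-\kappa}\log N\quad\text{if }a=\beta/r.$$

*The constant depends only on $n,p,\sigma,M,R,J,r,\beta,C_0$.*

**Theorem 2.** *Let $n\ge\log N$. There are a choice of $T$ and label rules such that, for every noise law in $\mathcal P_0$,*

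$$\mathcal E(\bar f)\le C\Big(\frac{\log^2N}{N}\Big)^{\frac r{2r+\beta}}.$$

*Under Equation (5), they can be chosen so that $\mathcal E(\bar f)\le CN^{-r/(2r+\beta)}$. The constants depend only on $\sigma,M,R,J,r,\beta,C_0$.*

**Theorem 3.** *Let $|g_0|\le M$, $0\le p<2$ and $np\le2$. Every averaging estimator $f$ satisfies*

$$\sup_{g_\rho=\pm g_0,\ \nu\in\mathcal P_p}\mathcal E(f)\ \ge\ c\,\|\Delta g_0\|_{L^2}\,160^{-n}N^{-\frac{np}{2+np}},$$

*where $c>0$ depends only on $M/\sigma$. This remains true if the noise is restricted to mixtures of two centered Gaussian laws.*

**Corollary 1.** *Let $\mathcal G=-\mathcal G$ be a class of functions bounded by $M$ that satisfies Equations (4) and (5) uniformly. Assume that its minimax rate under Gaussian noise, with $\rho_{\mathcal X}$ known, is $N^{-r/(2r+\beta)}$, as in Remark 1. Let $\mathfrak R$ be the infimum over averaging estimators of the largest error on $\mathcal G\times\mathcal P_p$.*

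*(i) Fix $n$ and $0<p<2$. Suppose that $r/\beta\le(1+\sqrt5)/2$, or $p\le\beta/r$, or $n=1$. Then*

$$\mathfrak R\asymp N^{-\min\left\{\frac r{2r+\beta},\ \frac{np}{2+np}\right\}},$$

*except that the upper bound has an extra factor $\log N$ when Equation (2) holds.*

*(ii) For $p=0$, the bound $\mathfrak R=O(N^{-r/(2r+\beta)})$ holds if $n\ge\log N$, and only if $n\ge c'\log N-O(1)$, where $c'>0$. If $n$ stays bounded, $\mathfrak R$ does not tend to zero.*

**Remark 2.** *Theorem 2 includes the case $m=1$, so heavy tails do not change the rate for pooled data. The exponent $np/(2+np)$ is entirely the price of averaging.*

**Remark 3.** *Since $a\to0$ as $n\to\infty$, Theorem 1 gives the minimax rate with $m$ proportional to $N$ for every $p>0$. For fixed $n$, or for $n$ of order $\log N$, each machine uses $O(N^{1/(2r+\beta)}\log N)$ unlabeled inputs. The condition in [2] requires more than $mN^{(1+\beta)/(2r+\beta)}$ inputs per machine. On the other hand, [2] allows the bounded noise to depend on $x$ and gives high-confidence bounds, whereas ours are in mean square.*

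## 3. Proof of Main Results

The letter $C$ denotes constants with the dependence stated in the relevant theorem. Set $\theta=r$ when Equation (5) is assumed. Otherwise set $\theta=0$ and $J=1$. In both cases $\|\Delta(F\circ g_\rho)\|_\theta\le C|F|_J$.

We say that a label rule has *accuracy* $\delta$ and *size* $w$ if

$$\frac1n\sum_{i=1}^n\mathbb E[\tilde y_i\mid x_i=x]=g_\rho(x)+F(g_\rho(x))\quad\text{for a smooth }F\text{ with }|F|_J\le\delta, \tag{10}$$

and if, for every bounded operator $Q$ on $\mathcal H_K$,

$$\mathbb E\|Q(b-\mathbb Eb)\|_K^2\le\frac{w^2}n\|QL_K^{1/2}\|_{HS}^2. \tag{11}$$

Suppose that the rule defining $b_u$ has accuracy $\delta_u$ and size $w_u$, with $w_1\ge\dots\ge w_T$. Put

$$\mathcal A=1+\Big(\max_u\delta_u\Big)\sum_{u=1}^Tu^{-1-\theta},\qquad \mathcal B=\sum_{u=1}^T\delta_uu^{-1-\theta},\qquad \mathcal V=\sum_{u=1}^Tw_uu^{\beta/2-1}.$$

We bound the approximation error $\mathbb E\bar f-f_\rho$ and the sample error $\bar f-\mathbb E\bar f$ in terms of these quantities. Since $L_t$ has mean $L_K$ and is independent of $(f_t,b_1,\dots,b_T)$,

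$$\hat f_{t+1}:=\mathbb E[f_{t+1}\mid b_1,\dots,b_T]=\sum_{j=1}^t(I-L_K)^{j-1}b_{T-t+j}. \tag{12}$$

### 3.1. Approximation Error

**Lemma 1.** *For integers $u\ge1$ and real $c>0$,*

$$\|L_K^c(I-L_K)^{u-1}\|\le\Big(\frac{\max\{c,1\}}u\Big)^c,\qquad \|L_K(I-L_K)^{u-1}\|_{HS}^2\le2C_0u^{\beta-2}.$$

**Proof.** The spectrum of $L_K$ lies in $[0,1]$. There, $\lambda^c(1-\lambda)^{u-1}$ is largest at $\lambda=c/(c+u-1)\le\max\{c,1\}/u$. This gives the first bound. The case $c=1$ implies

$$\lambda^2(1-\lambda)^{2u-2}\le\frac2{u^2}\,\frac{\lambda}{\lambda+1/u}.$$

Summing over the eigenvalues and using Equation (4) gives the second. □

**Lemma 2.** *We have $\|\mathbb E\bar f-f_\rho\|_{L^2}\le C(T^{-r}+\mathcal B)$, and $\|\mathbb Ef_t\|_{L^2}\le C\mathcal A$ for $t\le T+1$.*

**Proof.** Let $F_u$ be the function in Equation (10) for rule $u$. Exchanging the two inputs in the second term of $\xi_i$ gives

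$$\mathbb Eb_u=L_K(f_\rho+e_u),\qquad e_u=\Delta(F_u\circ g_\rho),\qquad\|e_u\|_\theta\le C\delta_u.$$

By Equation (12),

$$\mathbb Ef_{t+1}-f_\rho=-(I-L_K)^tf_\rho+\sum_{j=1}^t(I-L_K)^{j-1}L_Ke_{T-t+j}.$$

By Lemma 1, the first term has norm at most $Ct^{-r}$, and the $j$th summand has norm at most $Cj^{-1-\theta}\delta_{T-t+j}$. Both claims follow. □

### 3.2. Sample Error

The next proof uses the martingale decomposition familiar from online and distributed stochastic gradient descent [16,17].

**Lemma 3.** *We have $\mathbb E\|\bar f-\mathbb E\bar f\|_{L^2}^2\le C(\mathcal V^2+\mathcal A^2T^\beta)/N$.*

**Proof.** Recall that $\|f\|_{L^2}=\|L_K^{1/2}f\|_K$ on $\mathcal H_K$. Apply Minkowski's inequality to Equation (12), and then Equation (11) with $Q=L_K^{1/2}(I-L_K)^{j-1}$. Lemma 1 and the monotonicity of $w_u$ give

$$\big(\mathbb E\|\hat f_{t+1}-\mathbb Ef_{t+1}\|_{L^2}^2\big)^{1/2}\le\frac C{\sqrt n}\sum_{j=1}^tw_{T-t+j}\,j^{\beta/2-1}\le\frac{C\mathcal V}{\sqrt n}. \tag{13}$$

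Next,

$$f_{t+1}-\hat f_{t+1}=\sum_{j=1}^t(I-L_K)^{t-j}(L_K-L_j)f_j.$$

Given $b_1,\dots,b_T$, the summands are martingale differences. For fixed $f$ we have $\mathbb E\|(L_K-L_j)f\|_K^2\le\|f\|_{L^2}^2/B$. Let $\Lambda=\max_{t\le T+1}\mathbb E\|f_t\|_{L^2}^2$, which is finite because the transformed labels are bounded. Lemma 1 with $c=1/2$ yields

$$\mathbb E\|f_{t+1}-\hat f_{t+1}\|_{L^2}^2\le\frac\Lambda B\sum_{j=1}^t\frac1{t-j+1}\le\frac\Lambda2\min\Big\{1,\frac{T^\beta}n\Big\}. \tag{14}$$

Since $\hat f_t$ is a conditional expectation of $f_t$, we get $\Lambda\le\max_t\mathbb E\|\hat f_t\|_{L^2}^2+\Lambda/2$. Lemma 2 and Equation (13) then give $\Lambda\le C(\mathcal A^2+\mathcal V^2/n)$.

By Equations (13) and (14), a local output has variance at most $C(\mathcal V^2+\mathcal A^2T^\beta)/n$. Averaging $m$ independent outputs divides this by $m$. □

Lemmas 2 and 3 combine to give

$$\mathcal E(\bar f)\le C\Big(T^{-r}+\mathcal B+\frac{\mathcal V+\mathcal AT^{\beta/2}}{\sqrt N}\Big). \tag{15}$$

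The main work is to construct accurate rules of small size. The next two lemmas are proved in the appendices.

**Lemma 4.** *Fix $n\ge1$ and $0<p<2$. For each $0<\delta\le1$ there is a rule with accuracy $C\delta$ and size $C\delta^{-a/2}$ for all noise laws in $\mathcal P_p$.*

**Lemma 5.** *For all integers $n,k\ge1$ there is a rule with accuracy $Ck(4^{-k}+3^{-n})$ and size $Ck$ for all noise laws in $\mathcal P_0$. Here $C$ depends only on $\sigma,M,J$.*

The sum $\mathcal B$ puts most weight on small $u$, that is, on the last iterations, while $\mathcal V$ puts most weight on large $u$. We therefore begin with coarse rules and end with accurate ones. This allocation resembles that of multilevel Monte Carlo [18].

**Proof of Theorem 1.** Let $\gamma=(r+\beta/a)/2$. For rule $u$, use Lemma 4 with $\delta=u^\gamma T^{-\max\{\gamma,r\}}\le1$. The sizes are nonincreasing, $\mathcal A\le C$, and

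$$\mathcal B\le CT^{-\max\{\gamma,r\}}\sum_{u=1}^Tu^{\gamma-r-1},\qquad \mathcal V\le CT^{a\max\{\gamma,r\}/2}\sum_{u=1}^Tu^{(\beta-a\gamma)/2-1}.$$

If $a<\beta/r$, then $r<\gamma<\beta/a$, so $\mathcal B\le CT^{-r}$ and $\mathcal V\le CT^{\beta/2}$. If $a>\beta/r$, then $\beta/a<\gamma<r$, so $\mathcal B\le CT^{-r}$ and $\mathcal V\le CT^{ar/2}$. In both cases Equation (15) gives

$$\mathcal E(\bar f)\le C\big(T^{-r}+T^{\max\{\beta,ar\}/2}N^{-1/2}\big)\le CN^{-\kappa}.$$

If $a=\beta/r$, both sums are harmonic and contribute a factor $\log(eT)$. □

**Proof of Theorem 2.** We use Lemma 5, noting that $3^{-n}\le1/N$ and $k4^{-k}\le Ce^{-k}$.

For the first claim, take $k=\lceil\log N\rceil$ in every rule and $T=\lceil(N/\log^2N)^{1/(2r+\beta)}\rceil$. With $\theta=0$ we have $\mathcal A\le C$, $\mathcal B\le CN^{-1}\log^2N$ and $\mathcal V\le CT^{\beta/2}\log N$. Equation (15) gives the claim.

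Under Equation (5), take $T=\lceil N^{1/(2r+\beta)}\rceil$ and use $k_u=\lceil(r+1)\log(eT/u)\rceil$ in rule $u$. Then

$$\delta_u\le C\big((u/T)^{r+1}+N^{-1}\log N\big),\qquad w_u\le C(T/u)^{\beta/4}.$$

With $\theta=r$ we obtain $\mathcal A\le C$, $\mathcal B\le CT^{-r}$ and $\mathcal V\le CT^{\beta/2}$. Equation (15) completes the proof. □

### 3.3. Lower Bound

The mean of an averaging estimator is a polynomial of degree at most $n$ in the noise law, however large $m$ is. We exploit this with Chebyshev extrapolation, as used in functional estimation [19], and the Hammersley–Chapman–Robbins inequality, whose role in bias–variance lower bounds is developed in [20].

**Proof of Theorem 3.** We may assume $\Delta g_0\ne0$. Put

$$H=\max\{1,2M/\sigma\}\sqrt n\,N^{\frac1{2+np}},\qquad\tau=\frac{H^{-p}}{20}.$$

For $0\le\eta\le1$, let $\nu_\eta$ be the mixture of the centered Gaussian laws with variances $\sigma^2/20$ and $\sigma^2H^2$, with weights $1-\eta$ and $\eta$. For $\eta\le\tau$ and $t\ge1$,

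$$\nu_\eta(|\varepsilon|>\sigma t)\le\frac1{20t^2}+\tau\min\{1,H^2/t^2\}\le\frac{t^{-p}}{10},$$

so $\nu_\eta\in\mathcal P_p$. The subscripts $(\pm,\eta)$ will refer to $g_\rho=\pm g_0$ and noise $\nu_\eta$.

Let $U_l=\langle\Phi_l,\Delta g_0\rangle_{L^2}/\|\Delta g_0\|_{L^2}^2$ and $U=m^{-1}\sum_lU_l$. Let $\epsilon\|\Delta g_0\|_{L^2}$ be the supremum of the error over both signs and $0\le\eta\le\tau$. We may assume that it is finite. Then $\mathbb E_{\pm,\eta}(U\mp1)^2\le\epsilon^2$ for $\eta\le\tau$. Every $\nu_\eta$ is bounded by a multiple of $\nu_\tau$, so the expectations below exist.

Each $U_l$ involves only $n$ noise variables. Hence

$$P(\eta)=\tfrac12\big(\mathbb E_{+,\eta}U-\mathbb E_{-,\eta}U\big)$$

is a polynomial of degree at most $n$, and $|P-1|\le\epsilon$ on $[0,\tau]$. By Chebyshev's extremal inequality, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(2x)^n$ at $x\ge1$. Therefore

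$$|P(1)-1|\le(4/\tau)^n\epsilon. \tag{16}$$

We now show that $P(1)$ is small. The $U_l$ are independent given $W$, so the numbers $v_l=\mathbb E\,\mathrm{Var}_{+,\tau}(U_l\mid W)$ satisfy $\sum_lv_l\le m^2\epsilon^2$. Since $\nu_1\le\nu_\tau/\tau$,

$$\mathbb E\,\mathrm{Var}_{+,1}(U_l\mid W)\le\tau^{-n}v_l.$$

The chi-squared divergence of the law of $D_l$ under $(-,1)$ from its law under $(+,1)$ is

$$\chi^2=\Big(\mathbb E\,e^{4g_0(x)^2/(\sigma H)^2}\Big)^n-1\le\frac{8nM^2}{\sigma^2H^2},$$

where we used $4nM^2\le\sigma^2H^2$. By the Cauchy–Schwarz inequality, the two means of a statistic differ by at most $\sqrt{\chi^2}$ times its standard deviation under $(+,1)$. Applying this to each $U_l$, given $W$, yields

$$|P(1)|\le\frac1{2m}\sum_{l=1}^m\sqrt{\chi^2\tau^{-n}v_l}\le\frac{\sqrt{2N}\,M}{\sigma H}\,\tau^{-n/2}\epsilon. \tag{17}$$

Adding Equations (16) and (17) gives

$$1\le\epsilon\,80^n\Big(H^{np}+\sqrt{2N}\,\frac M\sigma H^{np/2-1}\Big).$$

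Because $np\le2$, the bracket is at most $CnN^{np/(2+np)}$, with $C$ depending only on $M/\sigma$. The inequality $n\le2^n$ finishes the proof. □

**Proof of Corollary 1.** The lower bounds follow from Theorem 3 and the Gaussian minimax rate. When $np>2$, the latter alone suffices. The upper bound in (ii) is Theorem 2.

For (i), let $a_1$ and $a_n$ be the first and second entries of the maximum in Equation (9). Then $1/(2+a_1)=np/(2+np)$, and $a_1=\beta/r$ is equivalent to Equation (2). If $a_n\le a_1$, Theorem 1 gives the claim.

Otherwise $n\ge2$, and $a_n$ is a strict convex combination of $a_1$ and $p$. Thus $a_1<a_n<p$. It follows that

$$a_n\le\frac{2-p}{2p+1}<\frac{2-a_n}{2a_n+1},\qquad\text{so}\qquad a_n<\frac{\sqrt5-1}2.$$

Either of the hypotheses $p\le\beta/r$ and $r/\beta\le(1+\sqrt5)/2$ now gives $a_1<a<\beta/r$. Both $\kappa$ and the claimed exponent then equal $r/(2r+\beta)$. □

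## 4. Example and Conclusions

The simulation in [2] uses uniform inputs on $[0,1]$, the kernel $K_1(x,x')=1+\min\{x,x'\}$ and the target $g_\rho(x)=\min\{x,1-x\}$. The eigenfunctions of $L_K$ with nonzero eigenvalue are $\Delta\cos(\pi jx)$, and the eigenvalues are $2/(\pi j)^2$. Hence $\beta=1/2$, and Remark 1 applies after even reflection. The target has every regularity $r<3/4$.

Take the Sobolev class with $r=2/3$. Its minimax exponent is $4/11$, and the threshold is $np=8/7$. Table 2 lists the exponents given by Corollary 1.

**Table 2.** The exponent $\kappa$ in the best averaging rate $N^{-\kappa}$.

| Noise class | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
| $\mathcal P_1$ (Cauchy-type tails) | 1/3 | 4/11 | 4/11 | 4/11 | 4/11 |
| $\mathcal P_{1/2}$ | 1/5 | 1/3 | 4/11 | 4/11 | 4/11 |
| $\mathcal P_{1/4}$ | 1/9 | 1/5 | 3/11 | 1/3 | 4/11 |
| $\mathcal P_0$ | 0 | 0 | 0 | 0 | 0 |

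Unlabeled data tell a machine about the input distribution, but only its own labels can correct for unknown noise. A bounded number of labels is enough for any polynomial tail, and order $\log N$ is needed without tail decay.

Some cases remain open. When $r/\beta>(1+\sqrt5)/2$ and $p>\beta/r$, our two exponents can differ for finitely many $n\ge2$. We also do not know whether the logarithms at the threshold and in the first part of Theorem 2 are necessary.

## Appendix A. Proof of Lemma 4

Truncating each label at level $h$ gives accuracy of order $h^{-p}$. To reach $h^{-np}$, we arrange that bias arises only when all $n$ labels are large.

Let $\zeta$ have a smooth density supported in $[1,2]$, and put $\chi(y)=\mathbb P(\zeta|y|\le1)$. This function is smooth, equals one for $|y|\le1/2$, and vanishes for $|y|\ge1$.

**Lemma A1.** *For each $k\ge1$ there are smooth functions $\Psi_1,\dots,\Psi_k$ on $\mathbb R^k$, bounded together with each of their derivatives and vanishing at the origin, such that:*

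*(i) $\sum_i\partial_i\Psi_i(y)=\prod_i\chi(y_i)$;*

*(ii) $\sum_i\partial_i^j\Psi_i=0$ for $2\le j\le k$;*

*(iii) for $j>k$, the function $\sum_i\partial_i^j\Psi_i$ vanishes unless $\min_i|y_i|\ge1/2$.*

**Proof.** Let $\mathcal S$ be the space of smooth functions that vanish on some half-space $\{y:\sum_i i\,y_i\le c\}$. If $\sum_i i\,v_i>0$, the derivative in direction $v$ is invertible on $\mathcal S$, with inverse $G\mapsto\int_0^\infty G(\cdot-tv)\,dt$. Thus the operators $\partial_i$ and $\partial_l-\partial_i$, for $l\ne i$, are invertible on $\mathcal S$ and commute. Put $\Pi(y)=\prod_i\chi(y_i)$ and

$$\Psi_i=\partial_i^{-1}\prod_{l\ne i}\big[\partial_l(\partial_l-\partial_i)^{-1}\big]\,\Pi.$$

Up to sign, $\Psi_i(y)$ equals $\int_{[0,\infty)^k}G(y-\sum_jt_jv_j)\,dt$. Here $G=(\prod_{l\ne i}\partial_l)\Pi$ has compact support, and the vectors $v_j$ are $e_i$ and $\pm(e_l-e_i)$, $l\ne i$. They form a basis with determinant $\pm1$, so $|\Psi_i|\le\|G\|_{L^1}$. The same argument bounds every derivative.

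We have $\sum_i\partial_i^j\Psi_i=P_j(\partial)\Pi$, where

$$P_j(z)=\sum_iz_i^{j-1}\prod_{l\ne i}\frac{z_l}{z_l-z_i}.$$

This is the value at zero of the Lagrange interpolant of $t^{j-1}$ at $z_1,\dots,z_k$. The interpolant is the remainder of $t^{j-1}$ on division by $\prod_i(t-z_i)$. Hence $P_1=1$ and $P_j=0$ for $2\le j\le k$, while for $j>k$ the function $P_j$ is a polynomial divisible by $z_1\cdots z_k$.

After clearing denominators, these identities apply to our commuting operators. Since $\partial_1\cdots\partial_k\Pi=\prod_i\chi'(y_i)$, properties (i)–(iii) follow. Finally, subtract the constant $\Psi_i(0)$ from $\Psi_i$. □

**Proof of Lemma 4.** Equation (3) and $|g_\rho|\le M$ imply

$$\mathbb P(|y|>t\mid x)\le Ct^{-p}\qquad\text{for all }t>0. \tag{A1}$$

*The rule.* Let $h_k=\delta^{-1/(np+k-1)}$ for $1\le k\le n+1$, so that $h_1\ge\dots\ge h_{n+1}\ge1$. Draw independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$ and put $z_l=\zeta_l|y_l|$. For a nonempty set $A\subset\{1,\dots,n\}$ with $k$ elements, define

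$$Z_A=\min_{l\notin A}z_l,\qquad h_A=\min\{Z_A,h_k\},$$

where $\min\emptyset=\infty$. Index the $k$ functions of Lemma A1 by the elements of $A$, write $y_A=(y_l)_{l\in A}$, and set

$$\psi_{A,i}=\mathbf 1\{Z_A>h_{k+1}\}\,h_A\,\Psi_i(y_A/h_A),\qquad \tilde y_i=n\sum_{A\ni i}\psi_{A,i}. \tag{A2}$$

Here $\psi_{A,i}$ is zero when the indicator vanishes. Since $Z_A$ does not involve $y_A$, the function $\psi_{A,i}$ is smooth in $y_i$. It is bounded, and $|\partial_i^j\psi_{A,i}|\le C_jh_{n+1}^{1-j}$ for $j\ge1$.

*Accuracy.* Let $\Theta(t)$ be the sum, over $A$ and $i\in A$, of the mean of $\psi_{A,i}$ with $y_i$ replaced by $t+\varepsilon_i$. By the independence in Equation (1), the left side of Equation (10) is $\Theta(g_\rho(x))$. Differentiation under the expectation gives, for $j\ge1$,

$$\sup_t|\Theta^{(j)}(t)|\le C_jh_{n+1}^{1-j},\qquad \mathbb E\,\Theta^{(j)}(g_\rho(x))=\sum_A\mathbb E\sum_{i\in A}\partial_i^j\psi_{A,i}. \tag{A3}$$

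First take $j=1$. By Lemma A1(i) and the definition of $\chi$, the term indexed by $A$ is the probability of

$$E_A=\Big\{Z_A>h_{k+1},\ \max_{i\in A}z_i\le\min\{Z_A,h_k\}\Big\}.$$

Let $z_{(1)}\le\dots\le z_{(n)}$ be the ordered values, and put $z_{(n+1)}=\infty$. The event $E_A$ says that $A$ indexes the $k$ smallest values, that $z_{(k)}\le h_k$, and that $z_{(k+1)}>h_{k+1}$.

The sequence $z_{(k)}-h_k$ is nondecreasing, and ties between positive values have probability zero. So, almost surely, exactly one $E_A$ occurs if $z_{(1)}\le h_1$, and none occurs otherwise. Thus

$$|\mathbb E\,\Theta'(g_\rho(x))-1|=\mathbb P(z_1>h_1)^n\le Ch_1^{-np}=C\delta.$$

Now take $j\ge2$. By Lemma A1(ii) and (iii), the sum $\sum_{i\in A}\partial_i^j\psi_{A,i}$ vanishes unless $j>k$ and all $n$ labels have absolute value at least $h_{k+1}/2$. In that case it is bounded by $C_jh_{k+1}^{-k}$. Equation (A1) gives

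$$|\mathbb E\,\Theta^{(j)}(g_\rho(x))|\le C_j\sum_{k=1}^nh_{k+1}^{-k-np}=C_jn\delta.$$

Put $F(t)=\Theta(t)-t$. We have shown that $|\mathbb EF^{(j)}(g_\rho(x))|\le C_j\delta$ for every $j\ge1$. By the mean value theorem,

$$\sup_{|t|\le M}|F^{(j)}(t)|\le C_j\delta+2M\sup_{|t|\le M}|F^{(j+1)}(t)|.$$

Fix an integer $j_0\ge\max\{J,np+n+1\}$. The first part of Equation (A3) gives $\sup|F^{(j_0)}|\le C\delta$. Downward induction from $j_0$ proves $|F|_J\le C\delta$.

*Size.* Each $\Psi_i$ is bounded, Lipschitz and zero at the origin, so

$$|\psi_{A,i}|\le C\min\Big\{h_k,\ Z_A,\ \max_{l\in A}|y_l|\Big\}.$$

The minimum exceeds $t$ only if $t<h_k$ and at least $n-k+1$ labels exceed $t/2$ in absolute value. The labels are independent given the inputs, so Equation (A1) gives

$$\mathbb E[\psi_{A,i}^2\mid x_1,\dots,x_n]\le C\Big(1+\int_1^{h_k}t^{1-p(n-k+1)}\,dt\Big). \tag{A4}$$

Let

$$a_k=\frac{2-np+p(k-1)}{np+k-1}.$$

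The right side of Equation (A4) is at most $C\delta^{-a_k}$ if $a_k>0$, and at most $C\log(e/\delta)$ otherwise. The sequence $a_k$ is monotone, so $\max_{k\le n}a_k=\max\{a_1,a_n\}=a>0$. Therefore $\mathbb E[\tilde y_i^2\mid x_i]\le C\delta^{-a}$.

Finally, $L_K=\mathbb E[K_v\otimes K_v]$ for a random pair $v$, which implies

$$\mathbb E\|Q\xi_i\|_K^2\le4\|QL_K^{1/2}\|_{HS}^2. \tag{A5}$$

Since $x_i'$ is independent of $(x_i,\tilde y_i)$, we obtain $\mathbb E\|Qb\|_K^2\le C\delta^{-a}\|QL_K^{1/2}\|_{HS}^2$. As $n$ is fixed, this proves Equation (11) with $w=C\delta^{-a/2}$. □

## Appendix B. Proof of Lemma 5

Let $\varphi(\omega)=\mathbb Ee^{\mathrm i\omega\varepsilon}$ and $\mu(\omega)=\mathbb Ee^{\mathrm i\omega g_\rho(x)}$. The rule is suggested by the error entropy with a cosine window, $-\log|\mathbb Ee^{\mathrm i\omega(y-g(x))}|^2$. Its negative gradient at $g=0$ is $2\omega\,\mathrm{Im}(e^{\mathrm i\omega g_\rho}/\mu(\omega))$, which does not involve the noise. This cancellation is due to the logarithm, which is usually dropped in MEE algorithms. We estimate the resulting quotient by a truncated geometric series, following the idea of estimating a polynomial approximation without bias [21], and then extrapolate to $\omega=0$.

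**Proof of Lemma 5.** For $1\le j\le2k$, put

$$\vartheta_j=\frac{(2j-1)\pi}{2k},\qquad c_j=\frac{(-1)^{j+1}}{4k\sin^2(\vartheta_j/2)}.$$

The interpolation formula of M. Riesz ([22], Chapter X, Section 3) states that $G'(0)=\sum_jc_jG(\vartheta_j)$ for every trigonometric polynomial $G$ of degree at most $k$, and that $\sum_j|c_j|=k$. Let $h=8(\sigma+M)$ and define

$$\mathcal DV=h\sum_{j=1}^{2k}c_jV(h^{-1}\sin\vartheta_j).$$

Then $\mathcal DV=V'(0)$ for algebraic polynomials of degree at most $k$. For any $V$, we have $|\mathcal DV|\le hk\sup_{|\omega|\le1/h}|V(\omega)|$.

*The rule.* With indices taken modulo $n$, set

$$V_{i,v}(\omega)=\prod_{l=0}^{v-1}\big(1-e^{\mathrm i\omega y_{i+l}}\big),\qquad \tilde y_i=-\mathrm{Im}\sum_{v=1}^n\mathcal DV_{i,v}. \tag{B1}$$

For real $|\omega|\le1/h$, splitting on the event $|\varepsilon|\le\sigma$ gives

$$\mathbb E\big[|1-e^{\mathrm i\omega y}|\,\big|\,x\big]\le\tfrac18+\tfrac2{10}\le\tfrac13,\qquad \mathbb E\big[|1-e^{\mathrm i\omega y}|^2\,\big|\,x\big]\le\tfrac1{64}+\tfrac4{10}\le\tfrac12. \tag{B2}$$

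In particular, $q=1-\varphi\mu$ satisfies $|q|\le1/3$ on this interval.

*Accuracy.* With $t=g_\rho(x_i)$, independence gives

$$-\sum_{v=1}^n\mathbb E[V_{i,v}\mid x_i]=(\varphi e^{\mathrm i\omega t}-1)\frac{1-q^n}{1-q}=(1-q^n)\frac{e^{\mathrm i\omega t}}\mu-\frac{1-q^n}{1-q}.$$

Hence $\mathbb E[\tilde y_i\mid x_i]=\Theta(t)$ for a smooth function $\Theta$ whose derivatives of order $j\ge1$ are

$$\Theta^{(j)}(t)=\mathrm{Im}\,\mathcal D\big[(1-q^n)G_j\big],\qquad G_j(\omega)=\frac{(\mathrm i\omega)^je^{\mathrm i\omega t}}{\mu(\omega)}.$$

On the complex disc $|\omega|\le1/(2M)$ we have $|\mu-1|\le e^{1/2}-1<2/3$. So $G_j$ is holomorphic and bounded by $C$ there, uniformly for $|t|\le M$ and $j\le J$.

Since $1/h\le1/(8M)$, Cauchy's estimates show that $G_j$ differs from its Taylor polynomial of degree $k$ by at most $C4^{-k}$ on $[-1/h,1/h]$. Thus

$$|\mathcal DG_j-G_j'(0)|\le Ck4^{-k},\qquad|\mathcal D[q^nG_j]|\le Ck3^{-n}.$$

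We have $G_1'(0)=\mathrm i$ and $G_j'(0)=0$ for $j\ge2$. Therefore $F(t)=\Theta(t)-t$ satisfies $|F|_J\le Ck(4^{-k}+3^{-n})$.

*Size.* Fix $v$ and a node $\omega$, and consider the vectors $(\mathrm{Im}\,V_{i,v}(\omega))\,Q\xi_i$ for $1\le i\le n$. By Equations (B2) and (A5), each has second moment at most $4\cdot2^{-v}\|QL_K^{1/2}\|_{HS}^2$. Each is independent of all but at most $2v-1$ of these vectors, counting itself. Their average therefore has variance at most

$$\frac{4(2v-1)2^{-v}}n\|QL_K^{1/2}\|_{HS}^2.$$

Minkowski's inequality over $v$ and the nodes gives Equation (11) with $w=2hk\sum_{v\ge1}\sqrt{(2v-1)2^{-v}}=Ck$. □
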